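# Generalized Multiterminal Coding of Smooth Sources with Feedback in the High-Resolution Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several encoders observe arbitrary, possibly overlapping subsets of a memoryless vector source with density $p$. The source has finite variance, and $\log p$ is smooth with bounded derivatives of every order at least two. The decoder may feed back the messages it receives. As the mean squared error $d$ tends to zero, the gap between the minimum sum rate and the centralized rate-distortion function is shown to be asymptotic to
$$\frac12\sum_{\mathcal T}\mathbb E\big[(\partial_{\mathcal T}\log p(X))^2\big]\,d^{|\mathcal T|},$$
where $\mathcal T$ ranges over the sets of sources that no encoder observes in full and $\partial_{\mathcal T}$ is the corresponding mixed derivative. If this sum vanishes, the gap is smaller than every power of $d$. Two rounds of transmission suffice. The converse holds for any number of rounds, and hence also without feedback.

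## I. Introduction

In generalized multiterminal source coding, each of $M$ encoders sees a subset of $L$ correlated sources, and one decoder must reproduce all the sources from their messages. The subsets may overlap, as they do for cameras with intersecting fields of view. Often the encoders can also learn what has been sent so far, because they share a broadcast medium or because the decoder echoes it. We call this feedback.

The natural benchmark is centralized coding, in which one encoder sees everything. Zamir and Berger [1] showed that even fully distributed coding approaches this benchmark as the distortion $d$ tends to zero. At high resolution, the topology of the system therefore affects the sum rate only through the speed of convergence.

Most of what is known about this speed concerns Gaussian sources. For disjoint subsets, the sum rate is known exactly at low distortion [2]–[5]. For overlapping subsets, Chen, Etezadi, and Khisti [6] characterized when the gap to centralized coding vanishes at low distortion, and Chen et al. [7] studied the symmetric case. Xie, Tu, Zhou, and Chen [8] conjectured that without feedback the gap is
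$$\frac12\sum\theta_{i,j}^2\,d^2+o(d^2),\tag{1}$$
where $(\theta_{i,j})$ is the precision matrix and the sum is over the pairs $i<j$ that no encoder observes together. They proved this for $L\le3$. Low-distortion results for two finite-alphabet sources appear in [9], and lossy coding with interaction is studied in, for example, [10], [11].

Expression (1) involves only pairs of sources and only the exponent two. Both features come from the fact that a Gaussian density has only pairwise interactions. This paper determines the general law for systems with feedback and smooth sources (Definition 1). *The gap has order $d^k$, where $k$ is the smallest number of sources that interact and that no encoder observes together.* We also find the leading constant exactly. Every integer from $2$ to $L$ occurs as an exponent, and (1) is the Gaussian case of $k=2$.

The reason for this law is as follows. An ideal code leaves a white Gaussian error of variance $d$. The actual posterior density is $p$ multiplied by one factor for each encoder. Once the encoders know roughly where the source is, they can cancel any Taylor monomial of $\log p$ whose variables one of them observes. The first monomials that survive have size $d^{k/2}$, and they cost half their variance.

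The main difficulty is to show that no block code does better. The converses of [2]–[5] use a remote source that makes the observations conditionally independent, which overlapping views prevent. Three encoders that see $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$ already form the number-on-the-forehead model of communication complexity [12]. Our starting point is the Cauchy–Schwarz inequality that Babai, Nisan, and Szegedy [13] introduced for that model. We observe that it is sharp to second order for small complex exponential tilts. Hadamard's three-circles theorem then turns it into an estimate for real tilts with no loss in the constant.

Section II contains the definitions and the main result, Section III gives the proof, and Section IV concludes.

*Notation:* We write $[L]=\{1,\dots,L\}$ and $X^n=(X(1),\dots,X(n))$. For $\mathcal T\subseteq[L]$, let $x_{\mathcal T}=(x_i)_{i\in\mathcal T}$, $\pi_{\mathcal T}(x)=\prod_{i\in\mathcal T}x_i$, and $\partial_{\mathcal T}=\prod_{i\in\mathcal T}\partial/\partial x_i$. Entropy, differential entropy, and relative entropy are $H$, $h$, and $D$, in nats. The Euclidean norm is $|\cdot|$, and $\gamma$ is the standard Gaussian measure in the dimension at hand.

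## II. Problem Definition and Main Result

Let $X(1),X(2),\dots$ be i.i.d. copies of $X=(X_1,\dots,X_L)$. Encoder $m$ observes the components in $\mathcal S_m$, where $\mathbb S=\{\mathcal S_1,\dots,\mathcal S_M\}$ is a cover of $[L]$.

**Definition 1.** The source is *regular* if $\mathbb E|X|^2<\infty$ and $X$ has a density $p=e^{-V}$, where $V$ is infinitely differentiable and each of its partial derivatives of order at least two is bounded.

**Remark 1.** Regular sources include nondegenerate Gaussian vectors and multivariate $t$ vectors with more than two degrees of freedom. They also include any bounded random vector plus independent nondegenerate Gaussian noise. For a regular source, $|V(x)|\le C(1+|x|^2)$, so $h(X)$ is finite.

**Definition 2.** In round $i$ of a *$j$-round code* of length $n$, encoder $m$ sends an element of a finite set $\mathcal C_{i,m}$. This message is a function of $X^n_{\mathcal S_m}$ and of all messages sent in earlier rounds. Let $W$ be the list of all messages, and let $\hat X^n=\mathbb E[X^n|W]$. A rate $r$ is achievable at distortion $d$ if for every $\epsilon>0$ some code satisfies
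$$\frac1n\sum_{i,m}\log|\mathcal C_{i,m}|\le r+\epsilon,\qquad \frac1{Ln}\mathbb E|X^n-\hat X^n|^2\le d+\epsilon.$$
The least such $r$ is $r^{(j)}_{\mathbb S}(d)$. We write $r^{(\infty)}_{\mathbb S}(d)$ when the number of rounds is unrestricted.

The case $j=1$ is the system without feedback considered in [8]. For the cover $\{[L]\}$, feedback is useless, and every $j$ gives the centralized rate-distortion function $r_C(d)$.

**Definition 3.** A set $\mathcal T\subseteq[L]$ is *hidden* if no $\mathcal S_m$ contains it. Let $\mathbb H_k$ be the family of hidden sets of size $k$, and put
$$\kappa_k=\frac12\sum_{\mathcal T\in\mathbb H_k}\mathbb E\big[(\partial_{\mathcal T}\log p(X))^2\big].$$

Since $\mathbb S$ is a cover, $\kappa_1=0$. For a regular source, $\kappa_k=0$ if and only if $\partial_{\mathcal T}V\equiv0$ for all $\mathcal T\in\mathbb H_k$.

**Theorem 1.** *Consider a regular source, a cover $\mathbb S$, and an integer $k\ge2$. The following hold as $d\downarrow0$.*

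1. *For $1\le j\le\infty$,*
$$r^{(j)}_{\mathbb S}(d)-r_C(d)\ge\kappa_kd^k+o(d^k).$$
2. *If $\kappa_i=0$ for all $i<k$, then for $2\le j\le\infty$,*
$$r^{(j)}_{\mathbb S}(d)-r_C(d)=\kappa_kd^k+o(d^k).$$

*Proof:* Let $\underline r(d)=h(X)-\frac L2\log(2\pi ed)$ be the Shannon lower bound. Section III-B shows that
$$r^{(\infty)}_{\mathbb S}(d)\ge\underline r(d)+\kappa_kd^k+o(d^k).\tag{2}$$
Section III-C shows that if $\kappa_i=0$ for all $i<k$, then
$$r^{(2)}_{\mathbb S}(d)\le\underline r(d)+\kappa_kd^k+o(d^k).\tag{3}$$
The cover $\{[L]\}$ has no hidden sets, so these bounds give $r_C(d)=\underline r(d)+o(d^k)$ for every $k$. Both claims follow because $r^{(j)}_{\mathbb S}$ is nonincreasing in $j$. ∎

**Corollary 1.** *Let the source be regular and $j\ge2$. If $p$ factors as $\prod_mp_m(x_{\mathcal S_m})$ with positive functions $p_m$, then $r^{(j)}_{\mathbb S}(d)-r_C(d)=o(d^k)$ for every $k$. Otherwise there is a least $k\in\{2,\dots,L\}$ with $\kappa_k>0$, and the gap is asymptotic to $\kappa_kd^k$.*

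**Remark 2.** Let $X$ be an equal mixture of $\mathcal N(\mathbf 1,I)$ and $\mathcal N(-\mathbf 1,I)$. Let $\mathbb S$ consist of all subsets of size $s$, where $1\le s<L$. Then $V(x)=\frac12|x|^2-\Psi(\sum_\ell x_\ell)+\text{const}$ with $\Psi=\log\cosh$. With feedback, the gap is asymptotic to
$$\frac12\binom L{s+1}\,\mathbb E\Big[\Psi^{(s+1)}\Big(\sum_\ell X_\ell\Big)^2\Big]\,d^{s+1},$$
and the coefficient is positive. Each additional source per encoder thus gains one power of $d$. For Gaussian sources, in contrast, $s=2$ already closes the gap at low distortion [6], [7].

**Corollary 2.** *Without feedback, $r^{(1)}_{\mathbb S}(d)-r_C(d)=O(d^2)$ for every regular source. For a nondegenerate Gaussian source, this gap is given by (1).*

The corollaries are proved in Section III-D.

## III. Proof of Theorem 1

Unless stated otherwise, constants depend only on $p$, $\mathbb S$, and $k$.

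We use one elementary estimate repeatedly. Let $G$ be a centered Gaussian vector with covariance at most $2I$. Let $s$ be a complex random variable with $|s|\le\alpha(1+|G|)^\nu$ and $|s|\le c_0+|G|^2/8$. Since $|e^s-1-s-s^2/2|\le|s|^3e^{|s|}$,
$$\Big|\mathbb Ee^s-1-\mathbb Es-\tfrac12\mathbb Es^2\Big|\le C\alpha^3,\tag{4}$$
where $C$ depends only on $\nu$, $c_0$, and the dimension of $G$.

### A. An Inequality for Cylinder Intersections

View a point of $\mathbb R^{k\times n}$ as having rows $z_1^n,\dots,z_k^n$ and columns $z(1),\dots,z(n)$. A measurable set $\mathcal K$ is a *cylinder intersection* if $1_{\mathcal K}=\prod_{i=1}^kb_i$, where $b_i$ is an indicator function that does not depend on row $i$.

Tilting $\gamma$ by $e^F$, where $F$ is a sum of small centered terms, moves the mean of $F$ by about its variance. The next lemma says that restricting to a cylinder intersection cannot undo this shift, except at a much larger cost in relative entropy.

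**Lemma 1.** *Fix $k\ge2$, $B>0$, and $\tau\in(0,\frac12]$. There is $d_0>0$, depending only on these numbers, such that the following holds for all $0<d\le d_0$ and all $n$. Let $f_1,\dots,f_n:\mathbb R^k\to\mathbb R$ be measurable functions such that*

1. *the integral of $f_t$ over any one argument against $\mathcal N(0,1)$ is identically zero;*
2. $|f_t(z)|\le B\min\{d^{k/2}(1+|z|)^k,\ d(1+|z|)^2\}$.

*Put $F=\sum_tf_t(z(t))$ and $\sigma^2=\sum_t\mathbb E_\gamma f_t^2$. Let $\mathcal K$ be a cylinder intersection with $\gamma(\mathcal K)>0$, and let $Q$ be the probability measure with $dQ/d\gamma\propto1_{\mathcal K}e^F$. Then*
$$\mathbb E_QF\ge(1-2\tau)\sigma^2-2\tau\big(nd^k+D(Q\|\gamma)\big).$$

*Proof:* See Appendix A. ∎

### B. The Lower Bound

Fix $\tau\in(0,\frac12]$ and a sufficiently small $d$. Consider a code with any number of rounds and distortion $d'\le2d$. Define
$$Z^n=\frac{X^n-\hat X^n}{\sqrt d},\qquad \Delta=\frac1n\mathbb E\,D(P_{Z^n|W}\|\gamma).$$
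Since $h(X^n|W)=nh(X)-H(W)$, the rate of the code is at least
$$\frac1nH(W)=\underline r(d)+\Delta+\frac L2\Big(1-\frac{d'}d\Big).\tag{5}$$
It therefore suffices to bound $\Delta$ from below. Repeating the code over independent blocks changes neither $\Delta$ nor $d'$, so we may let $n\to\infty$ with $d$ fixed.

We use only one property of the code. For each $w$, the event $\{W=w\}$ is an intersection of $M$ events, the $m$th of which involves only $X^n_{\mathcal S_m}$. That event says that, in every round, encoder $m$ responds to the earlier messages listed in $w$ by sending its message listed in $w$.

*Step 1: Isolating the hidden interactions.* For $z\in\mathbb R^L$, put $V_t(z)=V(\hat X(t)+\sqrt d\,z)$. Let $\mathsf E_i$ be the operator that integrates $z_i$ against $\mathcal N(0,1)$. For $\mathcal T\in\mathbb H_k$, define
$$f_{\mathcal T,t}=-\prod_{i\in\mathcal T}(1-\mathsf E_i)V_t,\qquad c_{\mathcal T,t}=-\partial_{\mathcal T}V(\hat X(t)).$$
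These objects are determined by $W$. The construction is that of the Hoeffding decomposition [15], and $\mathsf E_if_{\mathcal T,t}=0$ for $i\in\mathcal T$.

A mixed difference is an integral of the mixed derivative. Hence, with $z'$ standard Gaussian,
$$f_{\mathcal T,t}(z)=-\mathbb E_{z'}\int_{z'_{\mathcal T}}^{z_{\mathcal T}}\partial_{\mathcal T}V_t(\xi,z_{\mathcal T^c})\,d\xi,$$
where the integral is an iterated oriented integral. The function $\partial_{\mathcal T}V$ is bounded and Lipschitz, and $\mathbb E_{z'}\pi_{\mathcal T}(z-z')=\pi_{\mathcal T}(z)$. For a constant $B$, we obtain
$$|f_{\mathcal T,t}(z)|\le B\min\{d^{k/2}(1+|z_{\mathcal T}|)^k,\ d(1+|z_{\mathcal T}|)^2\},\tag{6}$$
$$|f_{\mathcal T,t}(z)-d^{k/2}c_{\mathcal T,t}\pi_{\mathcal T}(z)|\le Bd^{(k+1)/2}(1+|z_{\mathcal T}|)^k(1+|z|).\tag{7}$$
For the second bound in (6), write only two of the $k$ differences as integrals and use the boundedness of the Hessian of $V$.

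Since $d'\le2d$, we have $\frac1n\sum_t\mathbb E|Z(t)|\le\sqrt{2L}$. As $(\partial_{\mathcal T}V)^2$ is Lipschitz, it follows that
$$\frac1n\sum_t\sum_{\mathcal T\in\mathbb H_k}\mathbb E\,c_{\mathcal T,t}^2=2\kappa_k+O(\sqrt d).\tag{8}$$
Write $F_{\mathcal T}=\sum_tf_{\mathcal T,t}(Z(t))$.

*Step 2: Reduction to Lemma 1.* Fix $\mathcal T\in\mathbb H_k$ and condition on $(W,Z^n_{\mathcal T^c})$. Each $\mathcal S_m$ misses an element of $\mathcal T$. The constraint imposed by $W$ on $Z^n_{\mathcal T}$ is therefore a cylinder intersection $\mathcal K_0$.

Expanding the product in the definition of $f_{\mathcal T,t}$ gives
$$-V_t=f_{\mathcal T,t}+\sum_{\emptyset\ne\mathcal I\subseteq\mathcal T}(-1)^{|\mathcal I|}\Big(\prod_{i\in\mathcal I}\mathsf E_i\Big)V_t.$$
Each term of the last sum is free of at least one row indexed by $\mathcal T$. Because $k\ge2$, so is each term $\frac12|z_i^n|^2$ that arises in passing from Lebesgue measure to $\gamma$. Collecting terms, the conditional density of $Z^n_{\mathcal T}$ with respect to $\gamma$ is proportional to
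$$1_{\mathcal K_0}\exp\Big(F_{\mathcal T}+\sum_{i\in\mathcal T}G_i\Big),$$
where $G_i$ does not depend on row $i$. The quadratic growth bound on $V$ gives $\mathbb E|G_i|\le C_dn$, with $C_d$ independent of $n$.

We remove the factors $e^{G_i}$ by the auxiliary-variable device of slice sampling [16]. Let $\Lambda_i=G_i-\xi_i$, where the $\xi_i$ are independent standard exponential variables, independent of the source. Given the source, $\Lambda_i$ has density $e^{\lambda-G_i}1\{G_i\ge\lambda\}$. Consequently, the conditional law $Q$ of $Z^n_{\mathcal T}$ given $(W,Z^n_{\mathcal T^c},\Lambda)$ satisfies
$$\frac{dQ}{d\gamma}\propto e^{F_{\mathcal T}}\,1_{\mathcal K_0}\prod_{i\in\mathcal T}1\{G_i\ge\Lambda_i\}.$$
By (6), this law has the form required in Lemma 1.

The extra conditioning costs little. We have $h(\Lambda_i)\le1+\log(2\mathbb E|\Lambda_i|)$ and $h(\xi_i)=1$. The chain rule for relative entropy therefore gives
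$$\mathbb E\,D(Q\|\gamma)\le n\Delta+I(Z^n_{\mathcal T};\Lambda\,|\,W,Z^n_{\mathcal T^c})\le n\Delta+k\log(2C_dn+2).\tag{9}$$

By (6) and (7), the quantity $\sigma^2$ in Lemma 1 satisfies
$$\sigma^2\ge\sum_t\Big(d^kc_{\mathcal T,t}^2-Cd^{k+1/2}(1+|Z_{\mathcal T^c}(t)|)\Big).$$
Apply the lemma, take expectations, and sum over $\mathcal T$. In view of (8) and (9),
$$\frac1n\sum_{\mathcal T\in\mathbb H_k}\mathbb EF_{\mathcal T}\ge2(1-2\tau)\kappa_kd^k-2\tau|\mathbb H_k|(d^k+\Delta)-O(d^{k+1/2})-\epsilon_n,\tag{10}$$
where $\epsilon_n\to0$ as $n\to\infty$.

*Step 3: Adding the contributions.* Under $\gamma$, the function $\sum_{\mathcal T}f_{\mathcal T,t}$ has mean zero, and the monomials $\pi_{\mathcal T}$ are orthonormal. By (4), (6), and (7),
$$\log\mathbb E_\gamma\exp\Big(\sum_{\mathcal T}f_{\mathcal T,t}\Big)\le\frac{d^k}2\sum_{\mathcal T}c_{\mathcal T,t}^2+O(d^{k+1/2}).$$
Apply the variational inequality $D(P\|\gamma)\ge\mathbb E_PF-\log\mathbb E_\gamma e^F$ conditionally on $W$, with $F=\sum_{\mathcal T}F_{\mathcal T}$. Together with (8), this gives
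$$\Delta\ge\frac1n\sum_{\mathcal T}\mathbb EF_{\mathcal T}-\kappa_kd^k-O(d^{k+1/2}).$$
Substituting (10) and letting $n\to\infty$, we find
$$(1+2\tau|\mathbb H_k|)\,\Delta\ge\big(\kappa_k-4\tau\kappa_k-2\tau|\mathbb H_k|-O(\sqrt d)\big)d^k.$$
This bound is uniform over codes. Use it in (5) with $d'\le d+\epsilon$. Letting $\epsilon\downarrow0$, then $d\downarrow0$, and finally $\tau\downarrow0$ proves (2).

### C. The Upper Bound

We apply the Berger–Tung scheme [17], [18] twice. A *system of test channels* consists of $A=(A_1,\dots,A_M)$ and $U=(U_1,\dots,U_M)$ with
$$P_{A,U|X}=\prod_mP_{A_m|X_{\mathcal S_m}}\prod_mP_{U_m|X_{\mathcal S_m},A},$$
where each $I(X_{\mathcal S_m};A_m)$ and each $I(X_{\mathcal S_m};U_m|A)$ is finite.

**Lemma 2.** *Suppose that for every small $\delta>0$ there are a system of test channels and a square-integrable function $\check X$ of $(A,U)$ such that*
$$\bar\Delta(\delta)\triangleq\mathbb E\,D\big(P_{X|A,U}\,\|\,\mathcal N(\check X,\delta I)\big)\le(c+o(1))\delta^k.$$
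*Then $r^{(2)}_{\mathbb S}(d)\le\underline r(d)+(c+o(1))d^k$. If $U$ is constant, the same bound holds for $r^{(1)}_{\mathbb S}(d)$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $\varphi$ be the density of $\mathcal N(0,\eta^{-1}I)$ on $\mathbb R^s$, and let $0<\delta\le1$. Let $P$ be a polynomial of degree at most $k$ whose coefficients are at most $B\delta$ in magnitude. There is a function $\mu:\mathbb R^s\to[\frac12,2]$, jointly continuous in its argument and in $P$, such that $g=\mu*\varphi$ satisfies*
$$|\log g(v)+P(v)|\le C\delta^{k+1}(1+|v|)^\nu.$$
*The constants $C$ and $\nu$ depend only on $k$, $s$, $B$, and $\eta$.*

*Proof:* See Appendix C. ∎

Assume that $\kappa_i=0$ for $i<k$. Fix $\eta\in(0,\frac1{2M}]$. In the rest of this subsection, constants may also depend on $\eta$. Let $n_\ell$ be the number of encoders that observe source $\ell$.

*First round.* Let $Y=X-\sqrt\delta\,N$. Here $N$ is independent of $X$ and has independent components $N_\ell\sim\mathcal N(0,(1-\eta n_\ell)^{-1})$. Assign each $Y_\ell$ to one encoder that observes source $\ell$, so that $A$ is a rearrangement of $Y$. Given $Y$, encoder $m$ knows $N_{\mathcal S_m}$.

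*Second round.* Expand $V(y+\sqrt\delta\,v)$ in $v$ to order $k$. If the variables of a monomial form a hidden set $\mathcal T$ with $|\mathcal T|<k$, its coefficient is zero, because $\partial_{\mathcal T}V\equiv0$. The only other monomials whose variables form a hidden set are $\pi_{\mathcal T}(v)$ for $\mathcal T\in\mathbb H_k$. Assign each remaining monomial of degree at least two to an encoder that observes all its variables. Then, uniformly in $y$,
$$\begin{aligned}V(y+\sqrt\delta\,v)={}&V(y)+\sqrt\delta\,\nabla V(y)\cdot v+\sum_mP_{m,y}(v_{\mathcal S_m})\\&+\delta^{k/2}\sum_{\mathcal T\in\mathbb H_k}\partial_{\mathcal T}V(y)\,\pi_{\mathcal T}(v)+O\big(\delta^{(k+1)/2}|v|^{k+1}\big),\end{aligned}\tag{11}$$
where the polynomials $P_{m,y}$ have coefficients $O(\delta)$.

Let $\mu_{m,y}$ and $g_{m,y}$ be the functions that Lemma 3 associates with $P_{m,y}$. Given $Y=y$ and $N=v$, encoder $m$ draws $U_m$ from the density
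$$u\mapsto\frac{\mu_{m,y}(u)\,\varphi(u-v_{\mathcal S_m})}{g_{m,y}(v_{\mathcal S_m})}.$$
This density is within a factor of four of a Gaussian density, so the required mutual informations are finite.

*The posterior.* The quadratic terms of the two rounds add up to $\frac12|v|^2$. By Bayes' rule, the density $q$ of $N$ given $(Y,U)=(y,u)$ satisfies
$$q(v)\propto\exp\big(-\tfrac12|v-a|^2-\rho_y(v)\big).$$
Here $a=\eta\sum_mu_m-\sqrt\delta\,\nabla V(y)$, with each $u_m$ padded by zeros, and
$$\rho_y(v)=V(y+\sqrt\delta\,v)-V(y)-\sqrt\delta\,\nabla V(y)\cdot v+\sum_m\log g_{m,y}(v_{\mathcal S_m}).$$
Take $\check X=Y+\sqrt\delta\,a$, which is square integrable. We have
$$D(q\|\mathcal N(a,I))=\log\mathbb E_qe^{\rho_y}-\mathbb E_q\rho_y\le\mathbb E_q[e^{\rho_y}-1-\rho_y].$$
Averaging over $(Y,U)$ gives
$$\bar\Delta(\delta)\le\mathbb E[e^\rho-1-\rho],\qquad\rho=\rho_Y(N).\tag{12}$$

The Hessian of $V$ is bounded and $\frac12\le g_{m,y}\le2$, so $|\rho|\le C\delta|N|^2+M\log2$. By (11), Lemma 3, and the Lipschitz continuity of $\partial_{\mathcal T}V$, there is a constant $\nu$ such that
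$$\Big|\rho-\delta^{k/2}\sum_{\mathcal T\in\mathbb H_k}\partial_{\mathcal T}V(X)\,\pi_{\mathcal T}(N)\Big|\le C\delta^{(k+1)/2}(1+|N|)^\nu.$$
The monomials $\pi_{\mathcal T}(N)$ are orthogonal and independent of $X$. Their second moments are at most $(1-\eta M)^{-k}$. Hence (4) and (12) yield
$$\bar\Delta(\delta)\le\tfrac12\mathbb E\rho^2+O(\delta^{3k/2})\le(1-\eta M)^{-k}\kappa_k\delta^k+O(\delta^{k+1/2}).$$
Applying Lemma 2 and then letting $\eta\downarrow0$ proves (3). The proof of Theorem 1 is complete.

### D. The Corollaries

For Corollary 1, it suffices to show that $p$ factors over $\mathbb S$ exactly when $\partial_{\mathcal T}V\equiv0$ for all hidden $\mathcal T$. If $p$ factors, every mixed difference of $V$ over a hidden set vanishes, and so does the mixed derivative. Conversely, let $\mathsf R_i$ be the operator that sets $x_i$ to zero. Then
$$V=\sum_{\mathcal T\subseteq[L]}\ \prod_{i\in\mathcal T}(1-\mathsf R_i)\prod_{i\notin\mathcal T}\mathsf R_i\,V.$$
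The term indexed by $\mathcal T$ depends only on $x_{\mathcal T}$ and is an integral of $\partial_{\mathcal T}V$. If these derivatives vanish for hidden sets, every remaining term depends on the sources of a single encoder.

For the first claim of Corollary 2, take $\eta=0$ in Section III-C and omit the second round. Then $|\rho|\le C\delta|N|^2$, so (12) gives $\bar\Delta(\delta)=O(\delta^2)$, and Lemma 2 applies.

For a Gaussian source with precision matrix $\Theta$, expression (1) is $\kappa_2d^2+o(d^2)$, and Theorem 1 supplies the lower bound. Let $\Theta_0$ agree with $\Theta$ on hidden pairs and be zero elsewhere. For small $\delta$, the matrix $\delta^{-1}I+\Theta_0-\Theta$ is diagonally dominant and vanishes on hidden pairs. It is therefore a sum of positive semidefinite matrices $J_m$ supported on $\mathcal S_m\times\mathcal S_m$. Let $A_m$ be $J_m^{1/2}X$ plus independent standard Gaussian noise. The posterior precision matrix is then $\delta^{-1}I+\Theta_0$. With $\check X=\mathbb E[X|A]$,
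$$\bar\Delta(\delta)=\tfrac14\delta^2\operatorname{tr}(\Theta_0^2)+O(\delta^3)=\kappa_2\delta^2+O(\delta^3).$$
Lemma 2 gives the matching upper bound.

## IV. Conclusion

For regular sources and arbitrary covers, we have determined the leading term of the high-resolution gap between generalized multiterminal coding with feedback and centralized coding. Its exponent is the size of the smallest interaction that no encoder sees, and its coefficient is half the total mean square of the corresponding mixed derivatives of the log-density. Rounds beyond the second do not change this term.

For non-Gaussian sources, the matching scheme uses feedback to tell the encoders where to expand the density. Without feedback, our results place the gap between the orders $d^k$ and $d^2$. We do not determine its order when $k\ge3$.

## Appendix A: Proof of Lemma 1

Put $R=6^{1/\tau^2}$. By condition 2, for small $d$ the function
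$$\phi(\zeta)=\mathbb E_\gamma\big[1_{\mathcal K}e^{\zeta F}\big]$$
is holomorphic on $|\zeta|<2R$, and $e^{\zeta F}\in L^{2^k}(\gamma)$ there. None of the smallness conditions on $d$ in this proof depends on $n$.

*A bound in the complex plane.* Take two independent standard Gaussian copies of each row. For $\omega\in\{0,1\}^k$, let $z^\omega$ be the matrix that uses copy $\omega_i$ of row $i$. Put $\zeta_\omega=\zeta$ if $\sum_i\omega_i$ is even, and $\zeta_\omega=\bar\zeta$ otherwise.

We use the inequality of Babai, Nisan, and Szegedy [13] in its complex form (see [14]). It follows from $k$ applications of the Cauchy–Schwarz inequality, the $i$th of which removes $b_i$ and duplicates row $i$. It gives
$$|\phi(\zeta)|^{2^k}\le\mathbb E\exp\Big(\sum_\omega\zeta_\omega F(z^\omega)\Big)=\prod_{t=1}^n\mathbb Ee^{s_t},\qquad s_t=\sum_\omega\zeta_\omega f_t(z^\omega(t)).$$

By condition 1, the $2^k$ variables $f_t(z^\omega(t))$ have mean zero. They are also uncorrelated: if $\omega_i\ne\omega'_i$, integrate first over copy $\omega_i$ of row $i$. Therefore
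$$\mathbb Es_t=0,\qquad\mathbb Es_t^2=2^k\operatorname{Re}(\zeta^2)\,\mathbb E_\gamma f_t^2.$$
For $|\zeta|\le R$ and small $d$, condition 2 ensures that $|\mathbb Es_t^2|\le1$ and that (4) applies with $\alpha=2^kRBd^{k/2}$. The error $C\alpha^3$ is at most $d^k$ for small $d$. Hence
$$|\mathbb Ee^{s_t}|\le1+\tfrac12\mathbb Es_t^2+d^k\le\exp\big(\tfrac12\mathbb Es_t^2+d^k\big).$$
Define $\chi(\zeta)=\log\big|\phi(\zeta)e^{-\zeta^2\sigma^2/2}\big|$. Multiplying over $t$, we obtain
$$\chi(\zeta)\le nd^k,\qquad|\zeta|\le R.\tag{13}$$

*Return to the real axis.* Let $b$ maximize $\chi$ on $[1-\tau,1]$, and put $a=1-2\tau$. Consider the map
$$\zeta(w)=1-\frac\tau2+\frac\tau4\Big(w+\frac1w\Big).$$
It sends the unit circle onto $[1-\tau,1]$ and the annulus $1\le|w|\le R$ into the disk $|\zeta|\le R$. It sends $w_0=-(3+\sqrt8)$ to $a$, and $\log|w_0|/\log R\le\tau^2$.

Apply Hadamard's three-circles theorem to $\phi(\zeta(w))e^{-\zeta(w)^2\sigma^2/2}$ on this annulus. With (13), it gives
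$$\chi(a)-\chi(b)\le\tau^2\big(nd^k-\chi(b)\big)\le\tau^2\big(nd^k-\chi(1)\big).\tag{14}$$

For real $x$, the function $\psi(x)=\log\phi(x)=\chi(x)+x^2\sigma^2/2$ is convex. Moreover,
$$\psi'(1)=\mathbb E_QF,\qquad\psi(1)=\mathbb E_QF-D(Q\|\gamma).$$
Since $a+\tau\le b\le1$, convexity and (14) imply
$$\begin{aligned}\mathbb E_QF&\ge\frac{\psi(b)-\psi(a)}{b-a}\\&\ge\Big(1-\frac{3\tau}2\Big)\sigma^2-\tau\big(nd^k-\chi(1)\big)\\&=(1-2\tau)\sigma^2-\tau\big(nd^k+D(Q\|\gamma)\big)+\tau\,\mathbb E_QF.\end{aligned}$$
Solving for $\mathbb E_QF$ and using $1\le(1-\tau)^{-1}\le2$ proves the lemma.

## Appendix B: Proof of Lemma 2

*Coding.* We first show that, for every $\lambda>0$,
$$\inf_{d'>0}\big\{r^{(2)}_{\mathbb S}(d')+\lambda Ld'\big\}\le I(X;A,U)+\lambda\,\mathbb E|X-\check X|^2.\tag{15}$$
The argument is standard, and we include it because the alphabets are continuous.

We use the conditional strong functional representation lemma [19]. It states that if $I_0=I(\alpha;\beta|\theta)$ is finite, then $\beta$ can be generated as a function of $(\alpha,\theta,\omega)$, where $\omega$ is independent of $(\alpha,\theta)$ and
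$$H(\beta|\theta,\omega)\le I_0+\log(I_0+1)+O(1).$$

Apply this to $n$ copies of each first-round channel, with independent seeds $\omega=(\omega_m)$. By data processing,
$$\begin{aligned}H(A^n|\omega)&=\sum_mH(A_m^n|\omega_m)-D\Big(P_{A^n,\omega}\,\Big\|\prod_mP_{A^n_m,\omega_m}\Big)\\&\le n\sum_mI(X_{\mathcal S_m};A_m)-nD\Big(P_A\,\Big\|\prod_mP_{A_m}\Big)+O(\log n)\\&=nI(X;A)+O(\log n).\end{aligned}$$
The same calculation conditioned on $A^n$, with fresh seeds $\omega'$, gives $H(U^n|A^n,\omega')\le nI(X;U|A)+O(\log n)$.

By averaging, the seeds can be fixed so that
$$\frac1nH(A^n,U^n)+\frac\lambda n\,\mathbb E|X^n-\check X^n|^2$$
exceeds the right side of (15) by at most $O(n^{-1}\log n)$. The descriptions are now deterministic and discrete, with finite entropy.

Take many independent blocks and use Slepian–Wolf coding [20]. The first round conveys the $A^n$ at sum rate $H(A^n)$ per block, and every encoder decodes them from the feedback. The second round conveys the $U^n$ at sum rate $H(U^n|A^n)$ per block. Clipping the reconstruction at a large level changes the distortion arbitrarily little. Decoding errors of vanishing probability then add vanishing distortion, because $\mathbb E|X|^2<\infty$. The conditional mean does at least as well as this reconstruction. Letting $n\to\infty$ proves (15). If $U$ is constant, only one round is used.

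*Passing to a prescribed distortion.* With $\lambda=1/(2\delta)$, the right side of (15) equals
$$h(X)-\frac L2\log(2\pi\delta)+\bar\Delta(\delta).$$
The function $r^{(2)}_{\mathbb S}$ is finite, and it is convex by time sharing. By (5), it is at least $\underline r$, so it is unbounded as $d\downarrow0$. For small $d$, it therefore has a subgradient $-L/(2\delta)$ at $d$, and $\delta\to0$ as $d\to0$.

For this $\delta$, the infimum in (15) is attained at $d'=d$. Hence
$$0\le r^{(2)}_{\mathbb S}(d)-\underline r(d)\le\bar\Delta(\delta)-\frac L2\Big(\frac d\delta-1-\log\frac d\delta\Big).$$
Since $\bar\Delta(\delta)\to0$, this forces $d/\delta\to1$. The subtracted term is nonnegative, so the claimed bound follows. The argument for $r^{(1)}_{\mathbb S}$ is the same.

## Appendix C: Proof of Lemma 3

Let $E=\sum_{i=0}^k(-P)^i/i!$. Convolution with $\varphi$ is a linear bijection on polynomials of degree at most $k^2$, and it fixes constants. There is thus a unique such polynomial $\tilde\mu$ with $\tilde\mu*\varphi=E$, and the coefficients of $\tilde\mu-1$ are $O(\delta)$.

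Let $\mu$ be $\tilde\mu$ clipped to $[\frac12,2]$. Then
$$|\mu-\tilde\mu|\le|\tilde\mu-1|\,1\{|\tilde\mu-1|>\tfrac12\}\le2^k|\tilde\mu-1|^{k+1}.$$
Convolving with $\varphi$ gives $|g(v)-E(v)|\le C\delta^{k+1}(1+|v|)^\nu$ with $\nu=k^2(k+1)$. Also $\frac12\le g\le2$.

Where $|P|\le\frac14$, both $g$ and $e^{-P}$ lie in $[\frac12,2]$, so
$$|\log g+P|\le2|g-e^{-P}|\le2|g-E|+C|P|^{k+1}.$$
Where $|P|>\frac14$, we have $|\log g+P|\le\log2+|P|\le C|P|^{k+1}$. The lemma follows because $|P(v)|\le C\delta(1+|v|)^k$.
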